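# A short convergence proof for two hybrid inexact logarithmic-quadratic proximal methods

Claude

*Autonomous unpublished manuscript*

**Abstract** Yuan (J. Glob. Optim. 40, 529–543, 2008) introduced a relaxed inexact criterion for the logarithmic-quadratic proximal (LQP) method and derived from it a descent method and a prediction–correction method. His main theorem states that both methods converge for every solvable nonlinear complementarity problem with a continuous monotone mapping. We give a short, self-contained proof of this theorem under the same assumptions and for the same range of parameters. The LQP equation shows that the search direction of the first method is componentwise no larger than that of the second. Given this ordering, one expansion of a square proves the contraction inequality for both methods, and for every direction between the two.

**Keywords** Nonlinear complementarity problems · Logarithmic-quadratic proximal · Inexact criterion · Componentwise order · Fejér monotonicity

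## 1 Introduction

Given a mapping $F:\mathcal R^n\to\mathcal R^n$, the nonlinear complementarity problem (NCP) asks for a point $x$ with

$$x\ge 0,\qquad F(x)\ge 0\qquad\text{and}\qquad x^TF(x)=0. \tag{1.1}$$

Inequalities between vectors are componentwise, and $\|\cdot\|$ is the Euclidean norm. Our standing assumptions are those of [12]: $F$ is continuous, it is monotone in the sense that $(x-y)^T(F(x)-F(y))\ge0$ for all $x,y$, and the set $\mathcal X^*$ of solutions of (1.1) is not empty.

The logarithmic-quadratic proximal (LQP) method of Auslender, Teboulle and Ben-Tiba [1] reduces (1.1) to a sequence of systems of equations. At an iterate $x^k$, its inexact version seeks a positive $x$ with

$$c_kF(x)+x-(1-\mu)x^k-\mu X_k^2x^{-1}=\xi^k. \tag{1.2}$$

Here $c_k\ge c>0$, $\mu\in(0,1)$, the vector $X_k^2x^{-1}$ has entries $(x_j^k)^2/x_j$, and $\xi^k$ is an error. The errors in [1] obey summability conditions. Relative error criteria followed by a correction step were developed for the classical proximal method by Solodov and Svaiter [10], and for generalized proximal methods by Burachik and Svaiter [4]. LQP-based prediction–correction methods for (1.1) appear in [5,11]. Yuan [12] then proposed a criterion under which the relative error may exceed one, and derived two hybrid methods from it. Their convergence is his main result [12, Theorem 4.2].

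The proof in [12] starts from quoted inequalities for the projection and for the LQP step. It needs one contraction theorem for each method, and for the second method it refers to an analogous proof in [11]. It then bounds the step size from below by a case distinction, and identifies the limit through a variational inequality.

Pairs of directions that share a step size have also been studied in a general framework by He, Wang and Yang [7] and He, Liao and Wang [6]. The customary treatment of the second direction in such a pair combines a projection inequality with a variational inequality for the predictor, tested at the new iterate, and then completes a square.

This paper proves Yuan's theorem by using the order of $\mathcal R^n$ in place of these tools. Let $\tilde x^k$ be the predictor, let $d^k$ and $g^k$ be the two search directions, and let $\varphi_k$ be the numerator of the step size. All that we need from the LQP equation is

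$$d^k\le g^k\qquad\text{and}\qquad \varphi_k=(x^k)^Td^k-(\tilde x^k)^Tg^k .$$

In the expansion $\|x^{k+1}-x^*\|^2=\|x^{k+1}\|^2-2(x^{k+1})^Tx^*+\|x^*\|^2$, we bound the first term using $d^k$ and the second using $g^k$. This gives the contraction inequality whichever direction was taken. In the limit, the same two relations become $F(x)\ge0$ and $x^TF(x)=0$.

The methods and the convergence theorem are due to [12]. The two relations are a componentwise form of the usual LQP inequality (see Remark 3.1), and the closing Fejér argument is standard [2]. Order properties of projections have long been used for complementarity problems, for instance by Isac and Németh [8]. Our contribution is the order argument in Theorem 3.1, which we have not seen applied to LQP methods, and the short proof that results. No cited result is used in the proofs.

Section 2 states the two methods. Section 3 proves their common contractive property, and Sect. 4 proves convergence. Section 5 concludes.

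## 2 The descent method and the prediction–correction method

For $z\in\mathcal R^n$, let $z_+$ and $|z|$ be the vectors with entries $\max\{z_j,0\}$ and $|z_j|$. Thus $z_+$ is the Euclidean projection of $z$ onto $\mathcal R^n_+$.

Fix $c>0$, $\eta\in(0,1)$, $r>\eta$, $\mu\in(0,1)$, $\gamma\in(0,2)$ and $x^0\in\mathcal R^n_{++}$. The two methods of [12] differ only in their last step.

**Step 0** Select $c_k\ge c$.

**Step 1** (Inexact LQP step) Compute $\tilde x^k\in\mathcal R^n_+$ and $\xi^k\in\mathcal R^n$ satisfying

$$c_kF(\tilde x^k)+\tilde x^k-(1-\mu)x^k-\mu w^k=\xi^k,\qquad w^k=X_k^2(\tilde x^k)^{-1}, \tag{2.1}$$

and

$$|(\xi^k)^T(x^k-\tilde x^k)|\le\eta\|x^k-\tilde x^k\|^2,\qquad \|\xi^k\|\le r(1+\mu)\|x^k-\tilde x^k\|. \tag{2.2}$$

Stop if $\tilde x^k=x^k$.

**Step 2** (Descent or correction step) Put

$$d^k=x^k-\tilde x^k+\frac{\xi^k}{1+\mu},\qquad g^k=\frac{c_k}{1+\mu}F(\tilde x^k), \tag{2.3}$$

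$$\varphi_k=\frac{\|x^k-\tilde x^k\|^2+(x^k-\tilde x^k)^T\xi^k}{1+\mu},\qquad \alpha_k=\gamma\frac{\varphi_k}{\|d^k\|^2}, \tag{2.4}$$

and set

$$x^{k+1}=(x^k-\alpha_kv^k)_+ . \tag{2.5}$$

The *descent method* takes $v^k=d^k$. The *prediction–correction method* takes $v^k=g^k$, which gives a step of extragradient type [9].

**Remark 2.1** The projection in (2.5) can produce zero entries, and [12] allows $\tilde x^k$ to lie on the boundary of $\mathcal R^n_+$. The term $w^k$ then needs an interpretation. We require only that

$$w^k\ge0\qquad\text{and}\qquad w_j^k\,\tilde x_j^k=(x_j^k)^2\quad(j=1,\dots,n). \tag{2.6}$$

For $\tilde x_j^k>0$ this is the formula in (2.1). For $\tilde x^k_j=x^k_j=0$ it permits any nonnegative value of the quotient $0/0$.

**Remark 2.2** Inserting (2.2) into (2.3) and (2.4) gives

$$\varphi_k\ge\frac{1-\eta}{1+\mu}\|x^k-\tilde x^k\|^2\qquad\text{and}\qquad\|d^k\|\le(1+r)\|x^k-\tilde x^k\|. \tag{2.7}$$

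The definitions also give $(x^k-\tilde x^k)^Td^k\ge\varphi_k$. Hence, whenever Step 2 is reached, $d^k\ne0$ and $\alpha_k>0$.

## 3 The common contractive property

This section concerns a single iteration, so we drop the index $k$ from $x^k,\tilde x^k,w^k,\xi^k,d^k,g^k$ and $\varphi_k$. We begin with the two relations announced in the introduction.

**Lemma 3.1** *Let $x,\tilde x\in\mathcal R^n_+$ satisfy (2.1), with $w$ as in (2.6), and let $d$, $g$ and $\varphi$ be given by (2.3) and (2.4). Then*

$$d\le g\qquad\text{and}\qquad\varphi=x^Td-\tilde x^Tg. \tag{3.1}$$

*Proof* By (2.3) and (2.1),

$$g-d=\frac{c_kF(\tilde x)-\xi}{1+\mu}-(x-\tilde x)=\frac{\mu}{1+\mu}\,(w-2x+\tilde x).$$

By (2.6), $w_j+\tilde x_j\ge2\sqrt{w_j\tilde x_j}=2x_j$, so $d\le g$. Again by (2.6), $\tilde x^T(w-2x+\tilde x)=\|x-\tilde x\|^2$. Therefore

$$\varphi=(x-\tilde x)^Td-\frac{\mu}{1+\mu}\|x-\tilde x\|^2=(x-\tilde x)^Td-\tilde x^T(g-d)=x^Td-\tilde x^Tg.\qquad\square$$

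In particular, both methods use a direction $v$ with $d\le v\le g$. Nothing else about the direction matters.

**Theorem 3.1** *In the setting of Lemma 3.1, let $x^*\in\mathcal X^*$, $\alpha\ge0$ and $d\le v\le g$. Then*

$$\|(x-\alpha v)_+-x^*\|^2\le\|x-x^*\|^2-2\alpha\varphi+\alpha^2\|d\|^2. \tag{3.2}$$

*Proof* Put $p=(x-\alpha v)_+$. From $d\le v\le g$ we get

$$0\le p\le|x-\alpha d|\qquad\text{and}\qquad p\ge x-\alpha g.$$

Use the first bound in $\|p\|^2$ and the second in $p^Tx^*$. Since $x^*\ge0$, this yields

$$\begin{aligned}\|p-x^*\|^2&\le\|x-\alpha d\|^2-2(x-\alpha g)^Tx^*+\|x^*\|^2\\&=\|x-x^*\|^2-2\alpha\big(x^Td-(x^*)^Tg\big)+\alpha^2\|d\|^2.\end{aligned}$$

Monotonicity of $F$ and (1.1) give

$$(\tilde x-x^*)^TF(\tilde x)\ge(\tilde x-x^*)^TF(x^*)=\tilde x^TF(x^*)\ge0. \tag{3.3}$$

Thus $(x^*)^Tg\le\tilde x^Tg$, and so $x^Td-(x^*)^Tg\ge\varphi$ by (3.1). $\square$

## 4 Convergence

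We can now prove [12, Theorem 4.2].

**Theorem 4.1** *Let $F$ be continuous and monotone, and let $\mathcal X^*\neq\emptyset$. Let $\{x^k\}$ be generated by the descent method or by the prediction–correction method, with parameters as in Sect. 2. Then either the method stops at a solution of (1.1), or $\{x^k\}$ converges to a solution of (1.1).*

*Proof* Written in terms of $F$, the relations (3.1) are

$$F(\tilde x^k)\ge\frac{1+\mu}{c_k}\,d^k,\qquad(\tilde x^k)^TF(\tilde x^k)=\frac{1+\mu}{c_k}\big((x^k)^Td^k-\varphi_k\big). \tag{4.1}$$

If $\tilde x^k=x^k$, then $\xi^k$, $d^k$ and $\varphi_k$ vanish by (2.2)–(2.4), and (4.1) shows that $x^k\in\mathcal X^*$. Assume now that the method never stops.

For every $x^*\in\mathcal X^*$, Theorem 3.1 with $\alpha=\alpha_k$ and $v=v^k$, followed by (2.7), gives

$$\|x^k-x^*\|^2-\|x^{k+1}-x^*\|^2\ge\gamma(2-\gamma)\frac{\varphi_k^2}{\|d^k\|^2}\ge\frac{\gamma(2-\gamma)(1-\eta)^2}{(1+\mu)^2(1+r)^2}\,\|x^k-\tilde x^k\|^2. \tag{4.2}$$

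Hence $\{x^k\}$ is bounded, and summing over $k$ shows that $x^k-\tilde x^k\to0$. By (2.2)–(2.4), $\xi^k$, $d^k$ and $\varphi_k$ also tend to zero. Since $c_k\ge c$, so do both right-hand sides in (4.1).

Choose a subsequence of $\{x^k\}$ converging to a point $x^\infty\ge0$. Along it $\tilde x^k\to x^\infty$, so (4.1) and the continuity of $F$ give

$$F(x^\infty)\ge0\qquad\text{and}\qquad(x^\infty)^TF(x^\infty)=0.$$

Thus $x^\infty\in\mathcal X^*$. By (4.2) with $x^*=x^\infty$, the sequence $\{\|x^k-x^\infty\|\}$ is nonincreasing. It has a subsequence tending to zero, and therefore $x^k\to x^\infty$. $\square$

**Remark 4.1** The same proof allows any $v^k$ with $d^k\le v^k\le g^k$ in (2.5), chosen independently for each iteration and each coordinate. Moreover, monotonicity is used only in (3.3), to obtain $(\tilde x-x^*)^TF(\tilde x)\ge0$. It can therefore be replaced by the assumption that $(y-x^*)^TF(y)\ge0$ for all $y\in\mathcal R^n_+$ and all $x^*\in\mathcal X^*$, which holds for pseudomonotone $F$. For a related LQP method, convergence under pseudomonotonicity was proved in [3].

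## 5 Conclusion

For a solvable NCP with a continuous monotone mapping, the convergence of both hybrid methods of [12] rests on the two relations (3.1). They yield the contraction inequality and they identify the limit. The inexact criterion serves only to compare $\xi^k$, $d^k$ and $\varphi_k$ with $\|x^k-\tilde x^k\|$. The proof needs no general projection inequality, no separate analysis of the second method, no lower bound on the step size and no variational reformulation of (1.1). It does rely on the order structure of the nonnegative orthant, so it does not replace the frameworks of [6,7] for general convex sets.
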